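\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\sn}{sn}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\title[Testing separation numbers in Ising models]{Testing small separation
numbers in generic bounded-degree Ising models by covariance queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
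A Gaussian graphical model with a small separation number can be learned and
tested from a small fraction of its covariance matrix. For discrete variables
the known procedures stop at trees, because covariances no longer determine
separators in the same way once the graph has cycles. We remove this
restriction. Consider a generic Ising model with external fields, or a generic
pairwise model on any finite alphabet, over a connected graph with $n$ vertices
and bounded degree. For every fixed $k$, we decide whether the separation number
is at most $k$ using, with high probability, $\cO(n\log n)$ exact two-variable
marginals. The answer is always correct. When it is positive, the same queries
determine the graph and the distribution, a task for which the order $n\log n$
is optimal. On graphs of bounded treewidth, the procedure recovers all observed
covariances even in the presence of arbitrarily many hidden variables. The
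constant in the bound depends on $k$, the degree bound and the alphabet, and it
is very large.
\end{abstract}

\maketitle

\section{Introduction}

A graphical model describes the dependence among many random variables by a
graph. When the number $n$ of variables is very large, one would like to know
whether this graph is simple enough for efficient inference, and to find out
without examining all $n^2$ pairs of variables. In this paper we study this
question for discrete variables.

Let $G=(V,E)$ be a connected graph with at least two vertices and let $q\ge2$.
Denote by $M_q(G)$ the set of distributions of a vector $X\in[q]^V$ of the form
\begin{equation}\label{eq:model}
p(x)\;\propto\;\prod_{uv\in E}\psi_{uv}(x_u,x_v),
\end{equation}
where the \emph{potentials} $\psi_{uv}$ are $q\times q$ matrices with positive
entries. Factors depending on a single variable can be absorbed into the
potentials. Thus $M_2(G)$ is the Ising model with arbitrary couplings and
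external fields. A \emph{covariance query} names two vertices $u,v$, possibly
equal, and returns the table $\P(X_u=x,X_v=y)$. For $q=2$ this amounts to one
covariance and two means.

The separation number $\sn(G)$ is the least $k$ such that every induced subgraph
on $w\ge k+2$ vertices can be cut, by deleting at most $k$ vertices, into two
nonempty nonadjacent parts of size at most $2w/3$. It is within constant factors
of the treewidth. In particular, Dvo\v r\'ak and Norin \cite{DN} proved that
\begin{equation}\label{eq:DN}
\tw(G)\le15\sn(G).
\end{equation}
Our aim is to test
\begin{equation}\label{eq:test}
H_0:\ \sn(G)\le k\qquad\text{against}\qquad H_1:\ \sn(G)>k
\end{equation}
with few queries, and to recover the model under $H_0$.

\subsection*{Covariance queries:}
The query model was introduced by Lugosi, Truszkowski, Velona and Zwiernik
\cite{LTVZ}. They learn generic Gaussian models of bounded degree and treewidth
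from $n\operatorname{polylog}(n)$ covariances. Devroye, Lugosi and Zwiernik
\cite{DLZ} posed problem \eqref{eq:test}. For generic Gaussian models, their
general procedure concludes either that $\sn(G)>k$ or that
$\sn(G)\le10k\log(n/k)$. A second procedure has a constant gap but may be
inconclusive. Both papers apply to Ising models when the graph is a tree, as do
the tests of Burova, Calvillo, Lugosi and Zwiernik \cite{BCLZ}. General methods
for learning Ising models, such as that of Bresler \cite{Bre}, examine all pairs
and also use statistics of higher order. We know of no earlier subquadratic bound
for covariance queries in Ising models of bounded treewidth.

\subsection*{What changes for discrete variables:}
The Gaussian procedures rest on a theorem of Sullivant, Talaska and Draisma
\cite{STD}: generically, the rank of the cross-covariance of two sets of
variables equals the size of a smallest set that separates them. One can then
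locate any vertex relative to a separator by checking whether it increases a
rank.

For discrete variables this fails. The inverse covariance matrix need not be
sparse; see Loh and Wainwright \cite{LW}, who restore sparsity by adding products
of variables. A smallest separator of $j$ spins gives a cross-covariance whose
rank may be as small as $j$ or as large as $2^j-1$. Moreover, it is not enough to
know that certain blocks have bounded rank. A matrix of small rank can hide
information in a single entry, and sampling will not find it.

We show that every large constant-size set of variables, in a graph of bounded
degree and treewidth, contains two subsets for which the upper bound $2^j-1$ is
attained. Such a pair, which we call an \emph{anchor}, can be recognized from its
covariances. Around an anchor, rank computations are again exact tests of
separation.

\subsection*{Computational budget:}
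As in \cite{DLZ}, the oracle is exact and we count queries. The alphabet size
$q$, the parameter $k$ and a known bound $\Delta$ on the maximum degree are
fixed, and implicit constants depend on them. \emph{Generic} means strongly
faithful in the sense of Definition~\ref{def:faithful}. This excludes a set of
potentials of Lebesgue measure zero.

\subsection*{Main contributions}
Our main result solves \eqref{eq:test} with no gap between the hypotheses.

\begin{thm}[Simplified version of Theorem~\ref{th:test}]
Let $G$ be a connected graph with $n$ vertices and maximum degree at most
$\Delta$, and let $p\in M_q(G)$ be generic. There is a randomized procedure that
always decides correctly whether $\sn(G)\le k$ and that, with high probability,
makes $\cO(n\log n)$ covariance queries. If $\sn(G)\le k$, it also determines $G$
and $p$.
\end{thm}

The procedure reconstructs the entries that it does not query. For this part,
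only some of the variables need to be observed.

\begin{thm}[Simplified version of Theorem~\ref{th:complete}]
Let $G$ be a connected graph of any size, with bounded degree and bounded
treewidth, and let $p\in M_q(G)$ be generic. Suppose that $n$ of the variables
can be queried. Then all their two-variable marginals can be recovered exactly
using, with high probability, $\cO(n\log n)$ covariance queries.
\end{thm}

Theorem~\ref{th:lower} shows that recovering the graph takes $\Omega(n\log n)$
queries, already for generic Ising models on trees of maximum degree three.

These results have limitations. Our constant is triply exponential in $k$, so
they determine the dependence on $n$ but do not give a practical method.
Genericity involves the external fields, and models in which all fields vanish
are not covered. Finally, passing from the recovered marginals to the graph
requires fitting a model. This takes no further queries, but we do not claim that
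the exact decision takes polynomial time; see Section~\ref{sec:graph}.

\subsection*{Notation}
We write $A+v$ for $A\cup\{v\}$ and $X_A=(X_a)_{a\in A}$. The space of all real
functions of $X_S$ is denoted by $\cF(S)$, and $\cL(A)=\sum_{a\in A}\cF(\{a\})$.
For two spaces $\cA,\cB$ of functions of $X$, let $\rk(\cA,\cB)$ be the rank of
the bilinear form $(f,g)\mapsto\E[fg]$ on $\cA\times\cB$. For nonempty
$A,B\subseteq V$, let $M_{A,B}$ be the matrix with rows $(a,x)\in A\times[q]$,
columns $(b,y)\in B\times[q]$ and entries $\P(X_a=x,X_b=y)$. Put
\[
r(A,B)=\rk M_{A,B}=\rk(\cL(A),\cL(B)).
\]
This number can be computed from $|A||B|$ queries.

Section~\ref{sec:faithful} relates ranks to separators.
Section~\ref{sec:pockets} contains the main structural result, which shows that
sums of functions of single variables can stand in for arbitrary functions of a
separator. The algorithm is given in Section~\ref{sec:testing} and the lower
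bound in Section~\ref{sec:lower}. Section~\ref{sec:higher} treats interactions of
higher order.

\section{Separation and faithfulness}\label{sec:faithful}

\subsection{Separation in graphs}
A set $\Gamma$ \emph{separates} $A$ and $B$ if it meets every path from $A$ to
$B$. It may intersect $A$ and $B$, and it must contain $A\cap B$. Let
$\kappa(A,B)$ be the least size of such a set. By Menger's theorem, this is the
largest number of vertex-disjoint paths from $A$ to $B$. We call $(S,T)$
\emph{linked} if $|S|=|T|=\kappa(S,T)$. We need two standard facts.

\begin{lem}\label{lem:augment}
Let $(S,T)$ be linked, with $S\subseteq A$ and $T\subseteq B$. If
$\kappa(A,B)>|S|$, then $(S+u,T+b)$ is linked for some $u\in A\setminus S$ and
$b\in B\setminus T$.
\end{lem}

\begin{proof}
Give the vertices unit capacities, and attach a source to $A$ and a sink to $B$.
The disjoint paths from $S$ to $T$ form a flow that is not maximum. A simple
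augmenting path adds one arc at the source and one at the sink, and it cancels no
arc at either.
\end{proof}

A \emph{separation} is a pair $(C,D)$ with $C\cup D=V$ and no edge between
$C\setminus D$ and $D\setminus C$. Its \emph{order} is $|C\cap D|$. It is a
separation \emph{for} $(A,B)$ if $A\subseteq C$ and $B\subseteq D$. The least
order of a separation for $(A,B)$ is $\kappa(A,B)$.

\begin{lem}\label{lem:nested}
If $A_1\subseteq A_2\subseteq\cdots$ and $B_1\supseteq B_2\supseteq\cdots$, then
there are separations $(C_i,D_i)$ of least order for $(A_i,B_i)$ such that
$C_1\subseteq C_2\subseteq\cdots$ and $D_1\supseteq D_2\supseteq\cdots$.
\end{lem}

\begin{proof}
Let $(C,D)$ and $(C',D')$ have least order for the $i$-th and the $(i+1)$-th
pair. Then $(C\cap C',D\cup D')$ is a separation for the former pair and
$(C\cup C',D\cap D')$ is one for the latter. The order of $(C,D)$ equals
$|C|+|D|-|V|$, so the sum of the two orders is unchanged. Hence
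$(C\cup C',D\cap D')$ has least order and can replace $(C',D')$. Proceed by
induction on $i$.
\end{proof}

\subsection{Faithfulness and ranks}
The following is a discrete counterpart of the strong faithfulness assumption of
\cite{DLZ}.

\begin{defn}\label{def:faithful}
A distribution $p\in M_q(G)$ is \emph{strongly faithful} if $\rk(\cA,\cB)$ takes
its largest value over $M_q(G)$ whenever $\cA$ and $\cB$ are sums of spaces of
the form $\cF(S)$, $S\subseteq V$.
\end{defn}

There are finitely many such pairs $\cA,\cB$. Apart from the normalizing constant
in \eqref{eq:model}, each bilinear form is given by a matrix of polynomials in
the potentials. Hence $p$ is strongly faithful for all potentials outside the
zero set of a nonzero polynomial. For the same reason, we may bound the largest
rank from below by evaluating the unnormalized matrix at any real potentials,
positive or not.

\medskip
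\noindent\textbf{Standing assumption:} Until the end of
Section~\ref{sec:testing}, $G$ is connected with maximum degree at most $\Delta$,
and $p\in M_q(G)$ is strongly faithful. No bound on the treewidth is assumed
unless stated.

\begin{lem}\label{lem:ranks}
For nonempty $A,B\subseteq V$,
\[
\rk(\cF(A),\cF(B))=q^{\kappa(A,B)}\qquad\text{and}\qquad
\kappa(A,B)<r(A,B)\le q^{\kappa(A,B)}.
\]
\end{lem}

\begin{proof}
If $\Gamma$ separates $A$ and $B$, the Markov property gives
$\E[fg]=\E\big[\E[f|X_\Gamma]\,\E[g|X_\Gamma]\big]$ for $f\in\cF(A)$ and
$g\in\cF(B)$. This proves the upper bounds.

For the lower bounds, take $j=\kappa(A,B)$ disjoint paths from $A$ to $B$. Put
the identity matrix on their edges and the all-ones matrix on every other edge.
Each path now carries a single value, and these $j$ values are independent and
uniform. Both $\cF(A)$ and $\cF(B)$ contain all functions of the $j$ values. Both
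$\cL(A)$ and $\cL(B)$ contain all additive functions of them, which form a space
of dimension $1+j(q-1)$.
\end{proof}

The next lemma shows that an additional path can be detected from its two new
endpoints, without multiplying them by other variables.

\begin{lem}\label{lem:extra}
Let $(S,T)$ and $(S+u,T+b)$ be linked, where $|S|=j\ge1$, $u\notin S$ and
$b\notin T$. Then
\[
\rk\big(\cF(S)+\cF(\{u\}),\ \cF(T)+\cF(\{b\})\big)>q^{j}.
\]
\end{lem}

\begin{proof}
It suffices to find one distribution in $M_q(G)$ with this property. Let
$Q(y,z)=\P(X_S=y,X_T=z)$, which is invertible by Lemma~\ref{lem:ranks}. Define
$Q_x$, $Q^{x'}$ and $Q_x^{x'}$ in the same way, after intersecting the event with
$\{X_u=x\}$, with $\{X_b=x'\}$, and with both. Put
\[
N_x^{x'}=Q_x^{x'}-Q_xQ^{-1}Q^{x'}.
\]
By Lemma~\ref{lem:ranks}, the block matrix $(Q_x^{x'})_{x,x'}$ has rank
$q^{j+1}$. The block matrix $(Q_xQ^{-1}Q^{x'})_{x,x'}$ has rank at most $q^j$. So
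$N_x^{x'}\ne0$ for some $x,x'$. Tensor products of positive vectors span
$(\R^q)^{\otimes j}$. Hence $\alpha^{\top}N_x^{x'}\beta\ne0$ for two such
products $\alpha,\beta$.

Multiply $p$ by $\alpha(X_S)\beta(X_T)$ and normalize. This only introduces
single-variable factors, so the new distribution is in $M_q(G)$. Up to a common
positive constant, each of the four matrices above is multiplied by
$\operatorname{diag}(\alpha)$ on the left and by $\operatorname{diag}(\beta)$ on
the right. For the new distribution, consider
\[
\begin{pmatrix}Q&Q^{x'}\mathbf 1\\
\mathbf 1^{\top}Q_x&\mathbf 1^{\top}Q_x^{x'}\mathbf 1\end{pmatrix}.
\]
This is a submatrix of the bilinear form in the statement. The Schur complement
of its upper left block is a positive multiple of the number
$\alpha^{\top}N_x^{x'}\beta$ found above. So its rank is $q^j+1$.
\end{proof}

\section{Filling pockets with single variables}\label{sec:pockets}

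Lemmas~\ref{lem:ranks} and~\ref{lem:extra} give exact information about the
spaces $\cF(S)$, whereas queries only give access to the spaces $\cL(A)$. In this
section we connect the two.

\begin{defn}
A \emph{pocket} is a pair $(Z,S)$ of disjoint vertex sets such that all neighbors
of vertices in $Z$ lie in $Z\cup S$. A set $A\subseteq Z\cup S$ \emph{fills} the
pocket if the map $f\mapsto\E[f|X_S]$ sends $\cL(A)$ onto $\cF(S)$. Equivalently,
$\rk(\cL(A),\cF(S))=q^{|S|}$.
\end{defn}

For a pocket, the Markov property gives
\begin{equation}\label{eq:pocket}
\E[fg]=\E\big[\E[f|X_S]\,g\big]\qquad\text{for all }f\in\cF(Z\cup S),\
g\in\cF(V\setminus Z).
\end{equation}
So if $A$ fills $(Z,S)$, then $\cL(A)$ and $\cF(S)$ define the same linear
functionals on $\cF(V\setminus Z)$.

A sequence of distinct vertices is \emph{$\rho$-thin} if $\kappa(U,U')\le\rho$
whenever it is cut into an initial segment $U$ and the remaining segment $U'$.
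Subsequences of a $\rho$-thin sequence are $\rho$-thin. For positive integers
$\rho$ and $N$, put
\begin{equation}\label{eq:constants}
\begin{gathered}
d=q^{2\rho},\qquad \ell=d(d+1),\qquad K=\max\{\Delta+1,\rho(N+1)\},\\
K'=K^{\rho^2+\rho+1},\qquad s(\rho,N)=(2K'+1)^{\rho+1}.
\end{gathered}
\end{equation}
It will be important that $\ell$ does not depend on $N$.

\begin{prop}\label{prop:pockets}
Suppose that a $\rho$-thin sequence is the concatenation of $W_1,W_2,W_3,W_4$,
each of length $s(\rho,N)$. Then there are pockets $(Z_j,S_j)$ and sets
$A_j\subseteq W_j\cap(Z_j\cup S_j)$ of size $N$, for $j=1,\dots,4$, such that:
\begin{enumerate}
\item[(a)] $Z_i$ is disjoint from $Z_j\cup S_j\cup W_j$ whenever $i\ne j$;
\item[(b)] every subset of $A_j$ of size $\ell$ fills $(Z_j,S_j)$.
\end{enumerate}
\end{prop}

In the proof we find a long part of $G$ made of parallel paths with many links
between them. Arguments of this kind are familiar from the theory of graph
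minors; see, for example, Oporowski, Oxley and Thomas \cite{OOT}. We then choose
the potentials so that this part acts as a circuit. The algebraic step is modeled
on the universality of quantum gates, in the form proved by Brylinski and
Brylinski \cite{BB}. We prove everything that we use.

\subsection{Wires and gates}
Consider a connected graph on a finite set $I$. Call its vertices \emph{wires}
and its edges \emph{rungs}. We work with matrices whose rows and columns are
indexed by $y\in[q]^I$. A \emph{gate} is a matrix of one of two kinds:
\begin{itemize}
\item a tensor product $\bigotimes_{i\in I}g_i$ of invertible $q\times q$
matrices;
\item a diagonal matrix with entries $g(y_i,y_j)$, where $ij$ is a rung and $g$
is a $q\times q$ matrix with no zero entry.
\end{itemize}
Let $\Pi_{i,x}$ be the diagonal matrix with entries $\mathbf 1\{y_i=x\}$.

\begin{lem}\label{lem:gates}
Fix $i_0\in I$ and $d\ge q^{2|I|}$. The matrices $g\,\Pi_{i_0,x}\,g^{-1}$, where
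$x\in[q]$ and $g$ is a product of $d$ gates, span the space of all matrices.
\end{lem}

\begin{proof}
Let $\cU_c$ be the span obtained with products of $c$ gates. The identity is a
gate, so these spaces increase with $c$. If $\cU_{c+1}=\cU_c$, then $\cU_c$ is
invariant under conjugation by every gate. By counting dimensions, $\cU=\cU_d$ is
invariant.

For $J\subseteq I$, let $\cV_J$ be spanned by the tensor products that have a
traceless factor on each wire in $J$ and the identity on all other wires. The
space of all matrices is the direct sum of the $\cV_J$. The traceless $q\times q$
matrices form a nontrivial, absolutely irreducible representation of $GL_q(\R)$
under conjugation. So the $\cV_J$ are irreducible and pairwise nonisomorphic
under the gates of the first kind. It follows that $\cU$ is the sum of some of
them. It contains $\cV_\emptyset$ and $\cV_{\{i_0\}}$, because it contains
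$\sum_x\Pi_{i_0,x}$ and $\Pi_{i_0,1}-\Pi_{i_0,2}$.

Let $ij$ be a rung with $i\in J$ and $j\notin J$. Take a nonzero tensor product
$Y\in\cV_J$ whose factor on wire $i$ is the matrix unit $E_{12}$. Take the gate
on $ij$ with $g(1,\cdot)=(1,\dots,1,1-q)$ and all other entries of $g$ equal to
one. Conjugation by this gate replaces the identity factor of $Y$ on wire $j$ by
$\operatorname{diag}(1,\dots,1,1-q)$. The result is a nonzero element of
$\cV_{J+j}$. The inverse of a gate is a gate, and so
\[
\cV_J\subseteq\cU\quad\Longleftrightarrow\quad\cV_{J+j}\subseteq\cU.
\]
By connectedness, every nonempty $J$ can be enlarged to $I$ by such steps.
Starting from $\{i_0\}$ we get $\cV_I\subseteq\cU$, and reversing the steps gives
$\cV_J\subseteq\cU$ for all nonempty $J$.
\end{proof}

\subsection{Finding the circuit in the graph}
We use the following observation twice.

\begin{lem}\label{lem:pigeon}
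Let $\phi$ be a function on intervals of integers that is monotone under
inclusion and takes values in $\{0,\dots,h\}$. Every interval of length $b^{h+1}$
contains an interval $J$ that splits into $b$ consecutive intervals of equal
length, on each of which $\phi$ equals $\phi(J)$.
\end{lem}

\begin{proof}
Split the interval into $b$ equal parts. If $\phi$ has a different value on one
of them, pass to that part and repeat. By monotonicity this happens at most $h$
times.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pockets}]
We first construct nested separations joined by disjoint paths. We then isolate a
pocket, and finally show that it is filled.

\textbf{Nested separations:}
For an interval $J$ of positions in the whole sequence, let $J^-$ and $J^+$ be
the sets of vertices before and after $J$. The function
$J\mapsto\kappa(J^-,J^+)$ is monotone and bounded by $\rho$. By
Lemma~\ref{lem:pigeon}, each $W_j$ contains an interval $J$ that splits into
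$J_0,\dots,J_{2K'}$, on all of which this function has the same value $\lambda$
as on $J$. Since $G$ is connected, $1\le\lambda\le\rho$.

For $a=0,\dots,K'$ choose a separation $(C_a,D_a)$ of order $\lambda$ for
$(J_{2a}^-,J_{2a}^+)$. By Lemma~\ref{lem:nested}, we can choose the separations
for all four values of $j$ so that together they form one nested chain. From now
on we fix $j$.

Put $\Gamma_a=C_a\cap D_a$. Take $\lambda$ disjoint paths from $J^-$ to $J^+$ and
call them wires. Each $\Gamma_a$ separates $J^-$ and $J^+$, so it consists of
exactly one vertex from each wire. A wire lies in $C_a\setminus D_a$ before this
vertex and in $D_a\setminus C_a$ after it.

For $a<b$, let $G_{a,b}$ be the subgraph induced by $D_a\cap C_b$, with the edges
inside $\Gamma_a$ removed. These graphs have the following properties.
\begin{itemize}
\item For $a<b<c$, the graph $G_{a,c}$ is the edge-disjoint union of $G_{a,b}$
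and $G_{b,c}$, whose common vertices are those of $\Gamma_b$.
\item If a vertex of $G_{a,b}$ is not in $\Gamma_a\cup\Gamma_b$, then all its
edges in $G$ belong to $G_{a,b}$.
\item Each wire meets $G_{a,b}$ in its subpath from $\Gamma_a$ to $\Gamma_b$.
\end{itemize}
The graph $G_{a-1,a}$ contains the vertices in the positions $J_{2a-1}$. Choose
one of them as its \emph{mark}. Different values of $a$ have different marks.

\textbf{Isolating a pocket:}
In $G_{a,b}$, a wire \emph{moves} if its subpath has at least one edge. It is
\emph{touched} if one of its vertices lies on an edge of $G_{a,b}$. Two wires
form a \emph{rung} if they are joined by a path in $G_{a,b}$ with no inner vertex
on any wire. The sets of moving wires, touched wires and rungs all increase with
the interval $(a,b]$, and their sizes add up to at most $\rho^2+\rho$. By
Lemma~\ref{lem:pigeon}, there are $a_0<\dots<a_K$ such that these three sets are
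the same for $G^*=G_{a_0,a_K}$ as for each of the $K$ \emph{blocks}
$G_{a_{b-1},a_b}$.

A wire that does not move is a single vertex of $G^*$. If it were touched, this
vertex would have an edge in each of $K>\Delta$ blocks. It is therefore isolated
in $G^*$.

Keep one mark in each block. Since $G$ is connected, there is a shortest path,
possibly of length zero, from the mark to the union of the wires. By the second
property above, this path stays in the block. It ends on a moving wire, unless
the mark itself is one of the at most $\rho$ isolated wire vertices. The rungs
divide the moving wires into at most $\rho$ connected classes. Hence there is a
class $I$ on which the paths of at least $(K-\rho)/\rho\ge N$ marks end. Let
$A_j$ consist of $N$ of these marks.

Let $H$ be the connected component of $G^*$ that contains the wires in $I$. It
meets no other wire, since otherwise some rung would leave $I$. Put
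\[
S_j=V(H)\cap(\Gamma_{a_0}\cup\Gamma_{a_K}),\qquad Z_j=V(H)\setminus S_j.
\]
Then $(Z_j,S_j)$ is a pocket, $|S_j|=2|I|$ and $A_j\subseteq Z_j\cup S_j$. The
set $Z_j$ avoids both $C_{a_0}$ and $D_{a_K}$. Since the whole chain is nested,
$Z_i\cup S_i\cup W_i$ lies in $C_{a_0}$ for $i<j$ and in $D_{a_K}$ for $i>j$.
This proves (a).

\textbf{Filling the pocket:}
Let $H_b$ be the part of $H$ in block $b$. Every wire in $I$ enters and leaves
$H_b$ at two different vertices. For $y,z\in[q]^I$, fix the values $y$ at the
entry vertices and $z$ at the exit vertices, and let $T_b(y,z)$ be the sum, over
the values at the other vertices of $H_b$, of the product of the potentials on
its edges. If $w\in A_j$ is the mark of this block, define $T_b^{w,x}$ in the
same way, with the additional factor $\mathbf 1\{x_w=x\}$. Put
\[
T=T_1\cdots T_K,\qquad
T^{w,x}=T_1\cdots T_{b-1}\,T_b^{w,x}\,T_{b+1}\cdots T_K.
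\]
Then
\[
\P\big(X_w=x\mid X_{S_j}=(y,z)\big)=\frac{T^{w,x}(y,z)}{T(y,z)}.
\]
So a set $A'\subseteq A_j$ fills the pocket if and only if the matrices
$T^{w,x}$, with $w\in A'$ and $x\in[q]$, span the space of all matrices. Their
entries are polynomials in the potentials. If they span for one real choice of
the potentials, then they span for some positive choice, and then for $p$ by
strong faithfulness. We now construct such a real choice when $|A'|=\ell$.

Start with the identity matrix on the edges of the wires and the all-ones matrix
on all other edges. Then every $T_b$ is a positive multiple of the identity. We
ignore such multiples below. Each block can be modified, independently of the
others, in any of three ways.
\begin{itemize}
\item Put $g_i$ on one edge of each wire $i\in I$. Then $T_b=\bigotimes_i g_i$.
\item Take a path in the block that realizes a given rung. Put $g$ on one of its
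edges and the identity on the others. Then $T_b$ is the diagonal gate defined by
$g$ on that rung.
\item Put the identity on the path from the mark $w$ to its wire $i_0$. Then
$T_b$ is the identity and $T_b^{w,x}=\Pi_{i_0,x}$. We say that the block
\emph{reads} $w$.
\end{itemize}
With these choices $T$ is invertible. If block $b$ reads $w$, then
\begin{equation}\label{eq:read}
T^{w,x}T^{-1}=(T_1\cdots T_{b-1})\,\Pi_{i_0,x}\,(T_1\cdots T_{b-1})^{-1},
\end{equation}
which does not depend on the later blocks.

Divide the $\ell=d(d+1)$ blocks whose marks lie in $A'$ into $d$ successive runs
of $d+1$ blocks. Leave all other blocks unmodified. In each run, the first $d$
blocks are gates and the last block reads its mark. Choose the runs from left to
right. If the matrices \eqref{eq:read} obtained so far span a proper subspace,
then Lemma~\ref{lem:gates} lets us choose the gates of the next run so that a new
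matrix \eqref{eq:read} lies outside it. The full space has dimension
$q^{2|I|}\le d$, so it is reached within $d$ runs. This proves (b).
\end{proof}

\section{Testing small separation numbers}\label{sec:testing}

Fix an integer $t\ge1$, the treewidth to be tested. Put $\rho=q^{t+1}$, take
$\ell$ from \eqref{eq:constants}, and define
\[
s_1=s(\rho,\ell),\qquad s_2=s(\rho,2s_1),\qquad m=2^{4s_2}.
\]
Let $O\subseteq V$ be the set of vertices that can be queried, and let $n=|O|$.
The algorithm needs no information about $V\setminus O$.

\subsection{Finding an anchor}
An algorithm cannot see the pockets of Proposition~\ref{prop:pockets}. The
following definition involves only quantities that can be queried.

\begin{defn}\label{def:anchor}
Consider a sequence of $4s_1$ distinct vertices, with first half $A$ and second
half $B$. We call $(A,B)$ an \emph{anchor} if:
\begin{enumerate}
\item[(i)] $r(U,U')\le\rho$ whenever the sequence is cut into a nonempty initial
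segment $U$ and a nonempty remaining segment $U'$;
\item[(ii)] $r(A',B')=r(A,B)$ for all $A'\subseteq A$ and $B'\subseteq B$ of size
$\ell$.
\end{enumerate}
\end{defn}

\begin{lem}\label{lem:exists}
If $\tw(G)\le t$, then every set $W$ of $m$ vertices contains an anchor.
\end{lem}

\begin{proof}
Take a rooted tree decomposition of width at most $t$. By duplicating bags, we
may assume that each node has at most two children and that each $w\in W$ is
assigned its own leaf, whose bag contains $w$. Walk down from the root, always
moving to a child with the largest number of assigned leaves below it. Whenever
the other child has an assigned leaf below it, record the vertex of one such
leaf. The number of assigned leaves below the current node decreases only at
these steps, and then by a factor of at most two. So we record at least $4s_2$
vertices, and we keep the first $4s_2$. The bag at which the $i$-th vertex was
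recorded separates the first $i$ vertices from the rest. The sequence is
therefore $(t+1)$-thin, and hence $\rho$-thin.

Apply Proposition~\ref{prop:pockets} with $N=2s_1$, and take $A=A_1$ and $B=A_2$
in the inherited order. Condition (i) follows from Lemma~\ref{lem:ranks}. If
$A'\subseteq A$ and $B'\subseteq B$ have size at least $\ell$, then they fill
their pockets. Using (a) and applying \eqref{eq:pocket} on each side gives
$r(A',B')=\rk(\cF(S_1),\cF(S_2))$. This proves (ii).
\end{proof}

The next result shows that ranks detect separation exactly around every anchor.
It holds whatever the treewidth of $G$, which is why the test is also correct
under the alternative.

\begin{prop}\label{prop:anchor}
If $(A,B)$ is an anchor, then $r(A,B)=q^{\kappa(A,B)}$ and $\kappa(A,B)\le t+1$.
Moreover, for all vertex sets $L\supseteq A$ and $R\supseteq B$,
\[
r(L,R)=r(A,B)\quad\Longleftrightarrow\quad\kappa(L,R)=\kappa(A,B).
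\]
\end{prop}

\begin{proof}
By (i) and Lemma~\ref{lem:ranks}, the sequence is $\rho$-thin. Apply
Proposition~\ref{prop:pockets} with $N=\ell$, so that $A=W_1\cup W_2$ and
$B=W_3\cup W_4$. For $i\in\{1,2\}$ and $j\in\{3,4\}$, condition (ii), equation
\eqref{eq:pocket} and Lemma~\ref{lem:ranks} give
\[
r(A,B)=r(A_i,A_j)=\rk(\cF(S_i),\cF(S_j))=q^{\kappa(S_i,S_j)}.
\]
So the four numbers $\kappa(S_i,S_j)$ have a common value $\kappa_0\ge1$. By
Lemma~\ref{lem:ranks}, $\kappa(A,B)\ge\kappa_0$. We claim that, for all
$u,b\in V$,
\begin{equation}\label{eq:claim}
\kappa(A+u,B+b)>\kappa_0\quad\Longrightarrow\quad r(A+u,B+b)>q^{\kappa_0}.
\end{equation}

The sets $Z_1,\dots,Z_4$ are disjoint. We can therefore choose $i\in\{1,2\}$ with
$b\notin Z_i$ and $j\in\{3,4\}$ with $u\notin Z_j$. Put
\[
\cA=\cF(S_i)+\cL(A+u),\qquad\cB=\cF(S_j)+\cL(B+b).
\]
By (a), all functions in $\cB$ depend only on variables outside $Z_i$. Since
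$A_i$ fills its pocket, \eqref{eq:pocket} shows that dropping $\cF(S_i)$ from
$\cA$ does not change $\rk(\cA,\cB)$. The functions in $\cL(A+u)$ depend only on
variables outside $Z_j$, so we can next drop $\cF(S_j)$ from $\cB$. Thus
\[
\rk(\cA,\cB)=r(A+u,B+b).
\]
Choose a linked pair $(S,T)$ with $S\subseteq S_i$, $T\subseteq S_j$ and
$|S|=\kappa_0$. Under the hypothesis of \eqref{eq:claim},
Lemma~\ref{lem:augment} extends it by two vertices $u'\in S_i\cup(A+u)$ and
$b'\in S_j\cup(B+b)$. We have $\cF(S)+\cF(\{u'\})\subseteq\cA$ and
$\cF(T)+\cF(\{b'\})\subseteq\cB$. Lemma~\ref{lem:extra} now gives
$\rk(\cA,\cB)>q^{\kappa_0}$, which proves \eqref{eq:claim}.

Taking $u\in A$ and $b\in B$ in \eqref{eq:claim} shows that
$\kappa(A,B)=\kappa_0$. By (i), $q^{\kappa_0}\le\rho$, so $\kappa_0\le t+1$. If
$\kappa(L,R)=\kappa_0$, then $r(L,R)=q^{\kappa_0}$ by Lemma~\ref{lem:ranks}. If
$\kappa(L,R)>\kappa_0$, then Lemma~\ref{lem:augment} gives $u\in L$ and $b\in R$
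with $\kappa(A+u,B+b)>\kappa_0$, and $r(L,R)>q^{\kappa_0}$ by \eqref{eq:claim}.
\end{proof}

\subsection{Finding a balanced separator}
Let $P\subseteq O$ contain an anchor $(A,B)$. Define
\begin{equation}\label{eq:split}
L=\{v\in P:\ r(A+v,B)=r(A,B)\},\qquad R=P\setminus L.
\end{equation}
Below, $M^{+}$ denotes the Moore--Penrose inverse of $M$.

\begin{lem}\label{lem:split}
There is a set $\Gamma\subseteq V$ of size $\kappa(A,B)$ that separates $L$ and
$R\cup B$. Moreover, $A\subseteq L$, $|B\setminus R|\le t+1$, and
\begin{equation}\label{eq:skeleton}
M_{L,R}=M_{L,B}\,(M_{A,B})^{+}\,M_{A,R}.
\end{equation}
\end{lem}

\begin{proof}
Clearly $A\subseteq L$. Every row of $M_{L,B}$ lies in the row space of
$M_{A,B}$, so $r(L,B)=r(A,B)$. By Proposition~\ref{prop:anchor}, some set
$\Gamma$ of size $\kappa(A,B)\le t+1$ separates $L$ and $B$. In particular,
$B\setminus R\subseteq\Gamma$.

If $\Gamma$ separates a vertex $v\in P$ from $B$, then
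$r(A+v,B)\le q^{|\Gamma|}=r(A,B)$, and so $v\in L$. Hence every vertex of $R$ is
joined to $B$ by a path avoiding $\Gamma$. It follows that no path avoiding
$\Gamma$ joins $L$ to $R$. So $\Gamma$ separates $L$ and $R\cup B$, and
$M_{L,R\cup B}$ has the same rank as its submatrix $M_{A,B}$.

Consequently $M_{L,R\cup B}=F\,M_{A,R\cup B}$ for some matrix $F$, and
$M_{A,R}=M_{A,B}F'$ for some matrix $F'$. Both sides of \eqref{eq:skeleton} then
equal $FM_{A,B}F'$.
\end{proof}

Formula \eqref{eq:skeleton} is the skeleton decomposition of numerical linear
algebra \cite{GTZ}. The role of the anchor is to guarantee that the formula holds
in every entry.

As in \cite{FM,LTVZ,DLZ}, we obtain balance by working with a random sample. A
crude bound is enough here.

\begin{lem}\label{lem:balance}
Let $|P|>m$ and let $W$ be a uniformly random subset of $P$ of size $m$. With
probability at least $1/2$, every anchor in $W$ gives a split \eqref{eq:split}
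with $\min\{|L|,|R|\}\ge|P|/(4m^2)$.
\end{lem}

\begin{proof}
Fix a closed walk that traverses each edge of a spanning tree of $G$ twice, and
order $P$ by first visits. Put $g=|P|/(4m^2)$. The probability that two elements
of $W$ are at most $g$ positions apart is at most
$\binom m2\,2g/(|P|-1)\le1/2$. Suppose that this does not happen, and take any
anchor in $W$, with $\Gamma$ as in Lemma~\ref{lem:split}.

Deleting the visits to $\Gamma$ cuts the walk into at most $(t+1)\Delta+1$
pieces, and no piece meets both $L$ and $R$. Counting the vertices of $\Gamma$
separately, we obtain a partition of $P$ into at most $(t+1)(\Delta+1)+1$
intervals, each contained in $L$ or in $R$. Each of $L$ and $R$ contains at least
$2s_1-(t+1)$ elements of $W$. By \eqref{eq:constants}, this exceeds the number of
intervals. So each side contains an interval with two elements of $W$, and such
an interval has more than $g$ elements.
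\end{proof}

\subsection{Descending into the two sides}
We now recurse on $L$ and $R$. Every call uses the original distribution and
refers to separation in the original graph. The vertices outside the current set
simply play the role of hidden variables. Thus no assumption on marginal models,
such as the ``good run'' of \cite{DLZ}, is needed.

\begin{algo}[$\texttt{Complete}(P)$]\label{alg:complete}\
\begin{enumerate}
\item If $|P|\le m$, query all pairs in $P$ and return.
\item Draw a uniformly random set $W\subseteq P$ of size $m$ and query all pairs
in $W$.
\item Search $W$ exhaustively for an anchor $(A,B)$. If there is none,
\texttt{BREAK}.
\item Query all pairs in $P\times(A\cup B)$. Compute $L$ and $R$ from
\eqref{eq:split}, and store the three factors in \eqref{eq:skeleton}.
\item Run $\texttt{Complete}(L)$ and $\texttt{Complete}(R)$.
\end{enumerate}
\end{algo}

\begin{thm}\label{th:complete}
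Let $G$ be connected with maximum degree at most $\Delta$, let $p\in M_q(G)$ be
strongly faithful, and let $O\subseteq V$ have $n\ge2$ elements. Run
$\texttt{Complete}(O)$ with parameter $t$.
\begin{enumerate}
\item[(a)] If the algorithm breaks, then $\tw(G)>t$.
\item[(b)] Otherwise, it returns an exact representation of $M_{O,O}$.
\item[(c)] For every $\epsilon\in(0,1)$, with probability at least $1-\epsilon$,
the recursion has depth $\cO(\log(n/\epsilon))$, and the algorithm uses
$\cO(n\log(n/\epsilon))$ queries and arithmetic operations.
\end{enumerate}
The implicit constants depend only on $q$, $t$ and $\Delta$.
\end{thm}

\begin{proof}
\textbf{Correctness of the algorithm:}
Part (a) is Lemma~\ref{lem:exists}. By Lemma~\ref{lem:split}, both sides of every
split are nonempty, so the recursion is finite. Any two vertices either stay
together until Step~1, where their table is queried, or fall on opposite sides of
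some split, where their table is given by \eqref{eq:skeleton}. This proves (b).

\textbf{Query complexity bound:}
A call on $P$ makes at most $2m|P|$ queries. It uses $\cO(|P|)$ arithmetic
operations, since it only computes ranks and a pseudoinverse of matrices of
bounded size. The sets at one level of the recursion are disjoint, so each level
costs $\cO(n)$.

Fix $v\in O$ and follow the calls that contain $v$. By Lemma~\ref{lem:balance},
conditionally on the past, each call has probability at least $1/2$ of either
ending this branch or shrinking the current set by a factor of at most
$1-1/(4m^2)$. The branch ends after at most $4m^2\log n+1$ such events. By
Hoeffding's inequality, if $h\ge16m^2\log n+8$, then the branch survives $h$
calls with probability at most $e^{-h/8}$. Take also $h\ge8\log(n/\epsilon)$ and
apply the union bound over $v$.
\end{proof}

\subsection{Recovering the graph}\label{sec:graph}
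When all variables are observed, the recovered marginals determine the model.

\begin{thm}\label{th:test}
Let $G$ be a connected graph with $n$ vertices and maximum degree at most
$\Delta$, and let $p\in M_q(G)$ be strongly faithful. There is a randomized
procedure that, given $q$, $k$ and $\Delta$, always decides \eqref{eq:test}
correctly, and determines $p$ and $G$ whenever $\sn(G)\le k$. For every
$\epsilon\in(0,1)$, with probability at least $1-\epsilon$ it makes at most
$C(q,k,\Delta)\,n\log(n/\epsilon)$ covariance queries.
\end{thm}

\begin{proof}
Run Algorithm~\ref{alg:complete} with $O=V$ and $t=15k$. If it breaks, then
$\sn(G)>k$ by \eqref{eq:DN}. Otherwise we know all two-variable marginals.

By a standard argument, these determine $p$ among the distributions
\eqref{eq:model} on the complete graph. Indeed, if $p'$ is such a distribution
with the same marginals, then $\log(p/p')$ is a sum of functions of two
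variables. Hence
\[
\mathrm{KL}(p\|p')+\mathrm{KL}(p'\|p)
=\E_p\log\frac p{p'}-\E_{p'}\log\frac p{p'}=0,
\]
and $p'=p$. In turn, $p$ determines $G$. For $u\ne v$, the number
$\kappa(V\setminus\{u\},V\setminus\{v\})$ equals $n-1$ if $uv\in E$ and $n-2$
otherwise, and Lemma~\ref{lem:ranks} expresses it in terms of $p$. We now compute
$\sn(G)$ from $G$.
\end{proof}

The same proof gives an exact test, with the same order of query complexity, for
every graph property that implies bounded treewidth.

The fitting step can be confined to a graph of logarithmic treewidth, because the
covariances also locate the separators.

\begin{prop}\label{prop:decomposition}
Suppose that $O=V$ and that Algorithm~\ref{alg:complete} does not break and has
recursion depth $h\ge1$. Then a tree decomposition of $G$ of width $\cO(h)$ can
be computed with polynomially many arithmetic operations and no further queries.
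\end{prop}

\begin{proof}
For each set $P$ that is split, use the recovered matrix to compute
\[
\Gamma_P=\{v\in P:\ r(L+v,(R\cup B)+v)=r(A,B)\}.
\]
By Proposition~\ref{prop:anchor}, these are the vertices of $P$ that belong to
some smallest separator of $L$ and $R\cup B$. Hence every edge between $L$ and
$R$ has an endpoint in $\Gamma_P$. Take $\kappa(A,B)$ disjoint paths from $L$ to
$R\cup B$, shortened so that they have no inner vertex in $P$. Every smallest
separator lies on these paths, so $|\Gamma_P|\le2(t+1)$.

Use the recursion tree as the tree of the decomposition. The bag of a node is the
union of the sets $\Gamma_P$ along the path from the root to that node. To the
bag of a leaf, add the leaf's own set of at most $m$ vertices. A vertex that lies
in some $\Gamma_P$ occurs exactly in the subtree of the highest such $P$. Any
other vertex occurs only in its own leaf. An edge whose endpoints are never split
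lies in a leaf bag. If an edge $uv$ is split at $P$, with $u\in\Gamma_P$, then it
lies in the bag of the leaf containing $v$.
\end{proof}

The log-likelihood of the pairwise model on the pairs that share a bag is concave
in the logarithms of the potentials, and $p$ is the unique distribution that
maximizes it. When $h=\cO(\log n)$, this function and its gradient can be
evaluated in polynomial time by dynamic programming over the decomposition.
Deciding exactly which interactions vanish at the maximizer, and then computing
$\sn(G)$, are the steps for which we give no bound on the running time.

\section{A lower bound for recovery}\label{sec:lower}

Bastide and Groenland \cite{BG} proved an $\Omega(n\log n)$ lower bound for
reconstructing trees from graph distances. Covariances are real numbers and could
in principle reveal more. We adapt their idea of hiding addresses in a known
tree, and choose the parameters so that the numerical values give nothing further
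away.

\begin{thm}\label{th:lower}
Let $n\ge8$. Suppose that an algorithm recovers the graph with probability at
least $2/3$ for every strongly faithful $p\in M_2(G)$, where $G$ is any tree on
$n$ vertices with maximum degree at most three. Then for some such input it makes
at least $n(\lfloor\log_2n\rfloor-2)/24$ queries in expectation.
\end{thm}

\begin{proof}
Let $h=\lfloor\log_2n\rfloor-2$. Arrange the first $2^{h+1}-1\le n/2$ vertices,
in breadth-first order, as a complete binary tree of depth $h$. Each of them has
a binary string of length at most $h$ as its address. Give every remaining vertex
an independent uniform address in $\{0,1\}^h$. Attach the remaining vertices with
a given address, as a path in increasing order, to the leaf with that address.
The resulting tree has maximum degree at most three and determines all the
addresses.

Fix numbers $1=c_1>c_2>\dots>c_n>0$, and single-variable marginals close to
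uniform. Give the edge from a parent $u$ to a child $v$ the correlation
$c_v/c_u$. For each of the finitely many possible trees, these parameters range
over an open subset of $M_2(G)$. So one choice of them is strongly faithful for
all the trees, and we fix it. Correlations of binary variables multiply along the
paths of a tree. Hence the correlation of $X_u$ and $X_v$ is $c_uc_v/c_z^2$,
where $z$ is their lowest common ancestor. The answer to the query $(u,v)$ is
therefore determined by the longest common prefix of the two addresses.

For a query with $u\ne v$, reveal both addresses position by position, until they
differ or one of them ends. This determines the answer, and the unrevealed bits
remain independent and uniform. At each position where a new bit is revealed, the
addresses differ with probability $1/2$. So, given the past, a query reveals at
most four new bits in expectation.

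If some bit is still unrevealed at the end, the output is correct with
conditional probability at most $1/2$. Thus all of the at least $nh/2$ random
bits must be revealed with probability at least $1/3$. The expected number of
queries is then at least $nh/24$.
\end{proof}

\section{Interactions of higher order}\label{sec:higher}

Fix $\omega\ge2$. Let $M_q^\omega(G)$ consist of the distributions that are
products of positive factors on cliques of $G$ with at most $\omega$ vertices.
For $\omega=\Delta+1$, these are all the positive distributions that are Markov
with respect to $G$. Define strong faithfulness as in
Definition~\ref{def:faithful}, with the maximum taken over $M_q^\omega(G)$. It
again holds outside the zero set of a nonzero polynomial. Two-variable marginals
are no longer sufficient statistics, but they still find the decomposition.

\begin{cor}
Let $G$ be connected with maximum degree at most $\Delta$, and let
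$p\in M_q^\omega(G)$ be strongly faithful. Then Theorem~\ref{th:complete} and
Proposition~\ref{prop:decomposition} hold as stated. The conclusions of
Theorem~\ref{th:test} hold if the procedure may also query marginals of at most
$\omega$ variables. With probability at least $1-\epsilon$, it makes
$\cO(n\log^{\omega-1}(n/\epsilon))$ queries in total.
\end{cor}

\begin{proof}
The upper bounds on ranks and equation \eqref{eq:pocket} use only the Markov
property. The lower bounds in Lemmas~\ref{lem:ranks} and~\ref{lem:extra} and in
Proposition~\ref{prop:pockets}(b) concern the largest value of a rank over
$M_q(G)\subseteq M_q^\omega(G)$, so they remain valid. The proofs of
Theorem~\ref{th:complete} and Proposition~\ref{prop:decomposition} use nothing
else about $p$.

If the algorithm does not break, compute a tree decomposition of width $\cO(h)$
and query every set of at most $\omega$ vertices that lies in a bag. Each such
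set is contained in the highest bag of one of its vertices, so there are
$\cO(nh^{\omega-1})$ of them. Every clique of $G$ lies in a bag, so $p$ is a
product of positive factors on the queried sets. The argument in the proof of
Theorem~\ref{th:test} shows that it is the only such product with these
marginals, and that it determines $G$.
\end{proof}

\end{document}
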